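# Minimax Risk of Sparse Tucker Autoregression with a Bounded Core and Long Lags: A Dichotomy in the Core Pattern

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sparse Tucker method of Xia, Ng and Zhang for an $m$-dimensional vector autoregression of order $p$ controls the transition tensor by bounding its core. We determine how accurately the tensor can be estimated under such a bound. We consider stable models with standard Gaussian errors, bounded spectral density, fixed Tucker ranks, and a core of Frobenius norm at most $c$ with a prescribed zero pattern. Let $c$ be fixed, $p\to\infty$, $m\gg p\log^2p$, and let the sample size satisfy $T\gg p(m+p^2)\log^2p$. The minimax squared Frobenius risk then has one of two orders, both far above the parametric order $(m+p)/T$. If the pattern forces every predictor slice of the core to have rank at most one, as a superdiagonal pattern does, the risk is
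$$(4+o(1))\,\frac{c^2mp}{T\log^2p}.$$
For every other pattern it lies asymptotically between $0.29\,c^2mp/T$ and $c^2mp/T$. Both upper bounds come from one method that does not use the pattern. The lower bounds hold even if the predictor and lag subspaces are known.

## 1 Introduction

The vector autoregressive (VAR) model of order $p$ for an $m$-dimensional series is
$$y_t=W_1y_{t-1}+\cdots+W_py_{t-p}+\varepsilon_t .\tag{1}$$
It has $m^2p$ coefficients, so estimation in high dimensions requires structure. Basu and Michailidis [1] studied sparse transition matrices, and Negahban and Wainwright [6] studied low-rank ones.

Wang et al. [11] stacked $W_1,\dots,W_p$ into a tensor $\mathcal W$ of low Tucker rank. For fixed ranks this leaves $O(m+p)$ parameters. Error bounds proportional to the number of parameters continue to appear for related models, for example in [13] under a restricted design condition. Xia, Ng and Zhang [12] added a sparse core, graph penalties on the three factors, and a bound on the core that is meant to prevent nonstationarity. They contrast their error bound with the order $mp/T$ of the nuclear norm estimator.

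The constants in these bounds depend on the conditioning of the lagged design. In an autoregression the design is generated by the unknown tensor. A core bound $c$ allows a filter gain as large as $c\sqrt p$, and feedback with such a gain can nearly remove the frequencies that carry information about the factors. The lower bounds of Wang and Tsay [10] and of Zheng and Cheng [14] treat sparse, reduced-rank and linearly restricted VAR models. To our knowledge, the cost of feedback in a Tucker model has not been determined.

### 1.1 Our Proposal

We measure how far the guarantee of [12] can be improved by the minimax risk under a core bound. We work with standard Gaussian errors, bounded spectral density, fixed ranks, and the long-lag, large-sample regime of Assumption 3 below.

For fixed $c$, the answer depends on where the nonzero core entries lie. Two entries on the superdiagonal give risk asymptotic to $4c^2mp/(T\log^2p)$. Two entries at positions $(1,1,1)$ and $(2,1,2)$ give order $c^2mp/T$. Theorem 1 assigns every pattern to one of these two cases.

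The analytic tools are classical. We use Szegő's inequality, in the spirit of Bode's sensitivity integral [2], and the bound on an autoregressive polynomial by its partial autocorrelations [8]. Closely related estimates are basic in nonlinear Fourier analysis [9]. The extremal example is built from Dolph's Chebyshev window [4]. What is new is the dichotomy, the constant 4, and an estimator that attains it.

Section 2 states the main result. Section 3 gives the estimator and its analysis. Section 4 constructs the least favorable examples, and Section 5 concludes. The remaining proofs are in the Appendix.

### 1.2 Preliminaries

**Table 1.** Notation.

| Notation | Description |
|---|---|
| $W=\mathcal W_{(1)}$ | The matrix $(W_1,\dots,W_p)$, identified with the tensor $\mathcal W$ |
| $x_t$, $\Gamma$ | The vector $(y_{t-1}^\top,\dots,y_{t-p}^\top)^\top$ and its covariance matrix |
| $B(z)$ | The matrix polynomial $\sum_{l=1}^pW_lz^l$ |
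| $\Vert\cdot\Vert$, $\Vert\cdot\Vert_F$ | The spectral and Frobenius norms |
| $\Vert\cdot\Vert_2$ | The Euclidean norm of a vector or of the coefficients of a power series |
| $\Vert D\Vert_\Gamma$ | The norm $\Vert D\Gamma^{1/2}\Vert_F$ |
| $\int$ | The average over the unit circle |
| $\eta(h)$ | The integral $\int\log(1+\lvert h\rvert^2)$ |
| $u\gg v$ | $u/v\to\infty$ |

A row vector $w=(w_1,\dots,w_p)\in\mathbb R^{1\times mp}$ is identified with $w(z)=\sum_lw_lz^l$. For a stable model with standard Gaussian errors,
$$\|w\|_\Gamma=\|w(I-B)^{-1}\|_2 .\tag{2}$$
As in [1, 12], $\mu_{\min}$ and $\mu_{\max}$ are the smallest and largest squared singular values of $I-B(z)$ over $|z|=1$.

## 2 Sparse Tucker Decomposition with a Bounded Core

Fix ranks $r_1,r_2,r_3$ and a nonempty pattern $\mathbb S\subseteq[r_1]\times[r_2]\times[r_3]$. The three indices refer to response, predictor and lag factors.

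**Definition 1.** The *width* $k(\mathbb S)$ is the largest number of elements of $\mathbb S$ that have the same predictor index, pairwise distinct response indices, and pairwise distinct lag indices.

The width is one exactly when every core $\mathcal G$ supported on $\mathbb S$ has all its slices $\mathcal G_{:j:}$ of rank at most one. This includes the superdiagonal cores simulated in [12], and all cores with $r_1=1$ or $r_3=1$.

### 2.1 Minimax Error Bound

**Assumption 1.** The errors are i.i.d. $N(0,I_m)$, $\det(I-B(z))\ne0$ for $|z|\le1$, and $\mu_{\min}\ge\mu$ for a fixed $\mu\in(0,1/2]$. We observe $y_{1-p},\dots,y_T$ from the stationary process.

**Assumption 2.** $\mathcal W=\mathcal G\times_1A_1\times_2A_2\times_3A_3$, where $A_i^\top A_i=I_{r_i}$, the support of $\mathcal G$ lies in $\mathbb S$, and $\|\mathcal G\|_F\le c$.

**Assumption 3.** With $\Lambda=c^2p$,
$$c=O(1),\qquad \Lambda\to\infty,\qquad m\gg p\log^2\Lambda,\qquad T\gg p(m+p^2)\log^2\Lambda .$$

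The condition on $\mu_{\min}$ bounds the spectral density of the process. Let $\mathfrak F$ be the set of tensors satisfying Assumptions 1 and 2, and put
$$R^*=\inf_{\widehat{\mathcal W}}\sup_{\mathcal W\in\mathfrak F}\mathbb E\|\widehat{\mathcal W}-\mathcal W\|_F^2,\qquad \Theta=\frac{4\Lambda}{\log^2\Lambda}.$$
The infimum is over all estimators.

**Theorem 1.** *Suppose that Assumption 3 holds.*

*(a) If $k(\mathbb S)=1$, then*
$$R^*=(1+o(1))\frac{\Theta m}{T}=(4+o(1))\frac{c^2mp}{T\log^2(c^2p)} .$$

*(b) If $k=k(\mathbb S)\ge2$, then*
$$(\gamma_k-o(1))\frac{c^2mp}{T}\le R^*\le(1+o(1))\frac{c^2mp}{T},\qquad \gamma_k=\sup_{M\ge\pi}\ \tanh\frac M2\,\sum_{i=1}^{k-1}\frac{2M}{M^2+\pi^2i^2}.$$
*Moreover, $\gamma_k>0.29$, and $\gamma_k\to1$ as $k\to\infty$.*

**Remark 1.** The constraint in [12] is $\|\mathcal G\|_\infty\le c$. With $s=|\mathbb S|$, that class lies between our classes of radii $c$ and $c\sqrt s$. It therefore obeys the same dichotomy of orders, and part (a) holds for it unchanged when $s=1$.

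**Remark 2.** We compare Theorem 1 with existing bounds for fixed $c$.

- The squared error bound of [12] has order $(s+\tilde s)\log(m^2p)/T$, where $\tilde s$ bounds the number of nonzero entries of the error tensor. Its constants depend on $\mu_{\max}$, so Theorem 1 does not contradict it. Theorem 1 shows that a guarantee uniform over $\mathfrak F$ can improve on the order $mp/T$ by at most a factor of order $\log^2p$. If only $\|\mathcal G\|_0\le s$ is assumed, with $s,r_1,r_3\ge2$, it cannot improve on that order at all.
- The parametric order $m/T$ is attained by rank-constrained least squares in the prediction norm $\|\cdot\|_\Gamma^2$; see (10). The same order follows in Frobenius norm when $\mu_{\max}$ is bounded, since $\|\Gamma^{-1}\|\le\mu_{\max}$. Thus Theorem 1 gives the cost, for coefficient estimation, of bounding the core instead of $\mu_{\max}$.

## 3 Three-Step Estimation Algorithm

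Fix $\tau\in(0,1/10)$. From now on, $C$ denotes constants that may depend on $\tau$, $\mu$, the ranks and the upper bound on $c$. The constant in $O(\tau)$ is absolute. All bounds are uniform over $\mathfrak F$ and hold sufficiently far along the sequence in Assumption 3.

Split $1,\dots,T$ into consecutive blocks $I_1,I_2,I_3$ of lengths $T_1=T_3=\lceil\tau T\rceil$ and $T_2=T-2T_1$. Put
$$\widehat\Gamma_i=\frac1{T_i}\sum_{t\in I_i}x_tx_t^\top,\qquad S_i=\frac1{T_i}\sum_{t\in I_i}y_tx_t^\top .$$

> **Algorithm 1.** If $\widehat\Gamma_1$ is singular, output $0$. Otherwise:
>
> **Step 1.** Let $W^0$ be a least squares fit on $I_1$ among tensors of Tucker ranks at most $(r_1,r_2,r_3)$. Let $\Pi$ be the spectral projector of $\widehat\Gamma_1$ for its eigenvalues below $1/8$.
>
> **Step 2.** Let $P$ be the orthogonal projector onto the sum of the column spaces of $W^0$ and $S_2\Pi$.
>
> **Step 3.** Form $Y=P\{W^0+(S_3-W^0\widehat\Gamma_3)\widehat\Gamma_1^{-1}\}$. Obtain $\widetilde W$ by replacing the mode-2 unfolding of $Y$ with its best approximation of rank $r_2$.
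>
> **Output** the projection $\widehat W$ of $\widetilde W$ onto the Frobenius ball of radius $c$.

Step 2 spends almost all the data on finding the responses to predictors of small variance. Step 3 is a standard one-step correction within the resulting response space.

### 3.1 Risk Analysis

The first lemma says that a polynomial of degree $p$ and fixed positive norm has $\eta(h)\ge(1-o(1))\log^2p/(4p)$.

**Lemma 1.** *Every real polynomial $h$ of degree at most $p$ satisfies*
$$\|h\|_2^2\le\eta(h)\exp\big\{\eta(h)+2\sqrt{p\,\eta(h)}\big\}.$$

If $k(\mathbb S)=1$, each predictor slice of the core has rank at most one. After dropping zero slices we can write
$$B(z)=\sum_jh_j(z)\,g_jb_j^\top,\qquad \sum_j\|h_j\|_2^2\le c^2 .\tag{3}$$
Here the $b_j$ are orthonormal columns of $A_2$, the $g_j\in\mathbb R^m$ are unit vectors, and the $h_j$ are nonzero real polynomials of degree at most $p$. The second lemma limits how well stable feedback can hide $g_j$.

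**Lemma 2.** *Suppose that Assumption 1 and (3) hold. Let $\xi\in\mathbb R^m$, and let $\xi^\top W=w+e$ be any decomposition into row vectors. Then, for every $j$ and $\lambda>0$,*
$$(\xi^\top g_j)^2\,\eta(\lambda h_j)\le\|w\|_\Gamma^2+\lambda^2\big(\|w\|_\Gamma+\|e\|_2\big)^2 .$$

The third lemma collects the stochastic estimates.

**Lemma 3.** *Suppose that Assumptions 1–3 hold, and let $R=(I-P)W$. There is an event $\mathcal E$ with $\mathbb P(\mathcal E^c)=o(1/T)$ such that, with $\mathbb E_*X=\mathbb E[X1_{\mathcal E}]$,*

1. $\mathbb E_*\|R\Pi\Gamma^{1/2}\|^2\le(1+O(\tau))\,m/T$;
2. $\mathbb E_*\|R(I-\Pi)\|_F^2\le Cm/T$;
3. $\mathbb E_*\|\widetilde W-PW\|_F^2=o(\Theta m/T)$.

**Theorem 2.** *Under Assumptions 1–3, the output of Algorithm 1 satisfies*
$$\mathbb E\|\widehat W-W\|_F^2\le(1+O(\tau))\,\Lambda m/T .$$
*If $k(\mathbb S)=1$, the same bound holds with $\Theta$ in place of $\Lambda$.*

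**Proof.** The loss never exceeds $4c^2$, so $\mathcal E^c$ contributes $o(1/T)$. The final projection does not increase the error, so $\|\widehat W-W\|_F\le\|R\|_F+\|\widetilde W-PW\|_F$. By Lemma 3(3), it remains to bound $\mathbb E_*\|R\|_F^2$. Write $\sigma=\|R\Pi\Gamma^{1/2}\|$ and $\sigma'=\|R(I-\Pi)\|_F$.

The matrix $D=R\Pi\Gamma^{1/2}$ has rank at most $r_1$. By Lemma 4 in Appendix A,
$$\|R\|_F^2=\operatorname{tr}(D\Gamma^{-1}D^\top)+\sigma'^2\le\sigma^2\{(1+1/\tau)r_1+(1+\tau)\Lambda\}+\sigma'^2 .$$
Since $\Lambda\to\infty$, Lemma 3 gives the first claim.

Now let $k(\mathbb S)=1$. By (3),
$$\|R\|_F^2=\sum_j\|h_j\|_2^2\,\|(I-P)g_j\|_2^2 .$$
Put $\lambda=1/\log\Lambda$ and $\eta_j=\eta(\lambda h_j)$. If $(I-P)g_j\ne0$, let $\xi$ be its normalization, so that $\xi^\top W=\xi^\top R$. Apply Lemma 2 with $w=\xi^\top R\Pi$ and $e=\xi^\top R(I-\Pi)$. Summing over $j$ gives
$$\|R\|_F^2\le\{\sigma^2+\lambda^2(\sigma+\sigma')^2\}\sum_j\frac{\|h_j\|_2^2}{\eta_j}.\tag{4}$$
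Let $\eta_*=(1-\tau)^2\log^2\Lambda/(4p)$, which tends to zero. The terms with $\eta_j\ge\eta_*$ sum to at most $c^2/\eta_*=(1-\tau)^{-2}\Theta$. By Lemma 1, each of the at most $r_2$ other terms is bounded by $\lambda^{-2}e^{\eta_*}\Lambda^{1-\tau}=o(\Theta)$. The second claim follows from (4) and Lemma 3, because $\lambda\to0$. ∎

## 4 Least Favorable Examples

In both examples, one scalar autoregression drives all the other coordinates. Fix a unit vector $b\in\mathbb R^m$ and consider
$$B(z)=\Big\{\phi(z)\,b+\sum_{i=1}^N\chi_i(z)\,\beta_i\Big\}b^\top,\qquad \beta_i\perp b .\tag{5}$$
Only the vectors $\beta_i$ are unknown. The real polynomials $\phi,\chi_i$ have degree at most $p$ and vanish at $0$. The $\chi_i$ have orthonormal coefficient vectors, and $N$ is fixed.

**Proposition 1.** *Suppose that $\phi,\chi_1,\dots,\chi_N$ span a space of dimension at most $k(\mathbb S)$, that $\|\phi\|_2=(1-\tau)c$, and that $1-\phi$ has no zero in the closed unit disc. Suppose also that $|1-\phi|\ge0.9$ and $c|\chi_i|\le C_0|1-\phi|$ on the unit circle. Then, for $0<a\le\min\{\tau,\,1/(4C_0\sqrt N)\}$,*
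$$R^*\ge\sum_{i=1}^N\frac{m-1}{(T+p)\nu_i+\pi^2Nm/(ac)^2},\qquad \nu_i=\int\frac{|\chi_i|^2}{|1-\phi|^2}.$$

### 4.1 White Noise with a Chebyshev Notch

Let $n=\lceil\tau p\rceil$, $\ell=p-2n$ and $\omega_0=(1+\tau)\log\Lambda/\ell$. With $\mathsf T_\ell$ the Chebyshev polynomial, define the real polynomials
$$K(e^{i\omega})=e^{i\ell\omega/2}\,\mathsf T_\ell\Big(\frac{\cos(\omega/2)}{\cos(\omega_0/2)}\Big),\qquad F(z)=\Big(\frac1n\sum_{l=0}^{n-1}z^l\Big)^2 .$$
Their product has degree at most $p$. For $\omega_0\le|\omega|\le\pi$ we have $|K|\le1$. For $|\omega|\le\omega_0$ we have $|K|=\cosh(\ell u)$, where
$$\sinh^2u=\frac{\sin\frac{\omega_0-\omega}2\,\sin\frac{\omega_0+\omega}2}{\cos^2(\omega_0/2)} .$$
Since $\omega_0\to0$, this gives $2u=(1+o(1))\sqrt{\omega_0^2-\omega^2}$ uniformly. The inequality $\log(1+|KF|^2)\le|F|^2+\log^+|K|^2$ yields
$$\eta(KF)\le\frac1n+(1+o(1))\frac{\ell\omega_0^2}4\le(1+O(\tau))\frac{\log^2\Lambda}{4p}=o(c^2).\tag{6}$$
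For $|\omega|\le1/p$ we have $|F|\ge1/2$ and $|K|^2\ge\Lambda^{1+\tau-o(1)}$. Hence $\|KF\|_2^2\ge c^2\Lambda^{\tau-o(1)}$.

For $q\in[0,1]$, let $h=qKF$ and $\eta=\eta(h)\le\eta(KF)$. The Fejér–Riesz theorem gives a real polynomial $\phi$ of degree at most $p$ such that
$$1+|h|^2=e^{\eta}|1-\phi|^2\quad\text{on }|z|=1,\tag{7}$$
where $\phi(0)=0$ and $1-\phi$ has no zero in the closed disc. The quantity $\|\phi\|_2^2=e^{-\eta}(1+\|h\|_2^2)-1$ is continuous in $q$. It vanishes at $q=0$ and exceeds $c^2$ at $q=1$. Choose $q$ so that $\|\phi\|_2=(1-\tau)c$.

Take $N=1$ and $\chi_1=\phi/\|\phi\|_2$. By (7), $|1-\phi|^2\ge e^{-\eta}\to1$, so Proposition 1 applies to every pattern with $C_0=5$. Since $\phi/(1-\phi)=1/(1-\phi)-1$ vanishes at $0$,
$$\nu_1=\frac{\int|1-\phi|^{-2}-1}{\|\phi\|_2^2}\le\frac{e^\eta-1}{(1-\tau)^2c^2}\le\frac{1+O(\tau)}{\Theta}.\tag{8}$$

**Remark 3.** This rank-one example has small graph penalties in all three modes. Take $b$ to be the constant unit vector. Then the predictor factor has zero Laplacian energy on every graph. The response factor is within $O(a)$ of $b$, so its energy for a Laplacian $L_1$ is $O(a^2\|L_1\|)$, and $a$ may be any small constant.

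For the lag factor, (7) gives $-\phi'(0)=\int\log(1+|h|^2)\cos\omega\le\eta$. Therefore
$$\|(1-z)\phi\|_2^2=e^{-\eta}\{2+\|(1-z)h\|_2^2\}-2-2\phi'(0)\le\eta^2+\omega_0^2\|h\|_2^2+2n^{-3}.$$
For fixed $c$, its energy on the path graph is thus $O(p^{-2}\log^4p)$. The smallest positive eigenvalue of that graph has order $p^{-2}$.

### 4.2 One Predictor with Several Lag Profiles

Let $k=k(\mathbb S)\ge2$ and fix $M\ge\pi$. Put $\theta=e^{-M/p}$ and $\phi(z)=-\kappa\sum_{l=1}^p(\theta z)^l$. Choose $\kappa>0$ so that $\|\phi\|_2=(1-\tau)c$. Then
$$\kappa^2\sim\frac{2M(1-\tau)^2c^2}{p(1-e^{-2M})},\qquad (1-\theta z)(1-\phi)=\kappa+(1-\kappa)(1-\theta z)-\kappa(\theta z)^{p+1}.$$
On the closed disc, $\operatorname{Re}(1-\theta z)\ge0$ and $|\theta z|^{p+1}\le e^{-M}$. Hence
$$|1-\phi|\ge(1-e^{-M})\max\Big\{\frac{\kappa}{|1-\theta z|},\ 1-\kappa\Big\}.$$

Take $N=k-1$ and
$$\chi_i(z)=\sqrt{\frac2{p+1}}\ \sum_{l=1}^p\sin\Big(\frac{\pi il}{p+1}\Big)z^l .$$
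The coefficients of $(1-\theta z)\chi_i$ are $O(p^{-3/2})$, so this polynomial is $O(p^{-1/2})$ on the circle. The hypotheses of Proposition 1 follow, with $C_0$ depending only on $M$ and $k$. Also,
$$\|(1-\theta z)\chi_i\|_2^2=1+\theta^2-2\theta\cos\frac{\pi i}{p+1}\sim\frac{M^2+\pi^2i^2}{p^2}.$$
Consequently
$$\frac1{\nu_i}\ge(1-o(1))(1-\tau)^2\,\Lambda\,\tanh\frac M2\cdot\frac{2M}{M^2+\pi^2i^2}.\tag{9}$$

## 5 Concluding Remarks

Under Assumptions 1–3, the order of the minimax risk is decided by whether the core pattern has width one. In that case stability limits how well a response factor can be hidden, and the constant 4 is exact. Otherwise one lag profile can suppress the frequencies on which a second profile acts, and the logarithmic saving disappears.

We have not determined the exact constant for a fixed width $k\ge2$, or the minimax risk outside Assumption 3. Step 1 of the algorithm uses a global minimizer of a nonconvex problem, as does the statistical theorem of [12], so we make no claim about running time.

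## Appendix A. Auxiliary Lemmas

Assumptions 1–3 are in force throughout the Appendix.

**Lemma 4.** *There is a matrix $H\succeq0$ with $\operatorname{tr}H\le\Lambda$ such that $\Gamma^{-1}\preceq(1+1/u)I+(1+u)H$ for every $u>0$.*

**Proof.** For row vectors $v,w$, Parseval's identity and (2) give
$$wv^\top=\int w(I-B)^{-1}(I-B)v^*\le\|w\|_\Gamma\Big(\int\|(I-B(z))v(z)^*\|_2^2\Big)^{1/2}.$$
Define $H$ by $vHv^\top=\int\|B(z)v(z)^*\|_2^2$. Maximizing over $w$ gives $v\Gamma^{-1}v^\top\le(\|v\|_2+\sqrt{vHv^\top})^2$, which implies the matrix inequality. Summing over the coordinate vectors $v$ gives $\operatorname{tr}H=p\|W\|_F^2\le\Lambda$. ∎

Let $U$ be the sum of the column spaces of $A_1$ and $A_2$, and let $d=\dim U\le r_1+r_2$. The component $y_t^\perp$ of $y_t$ orthogonal to $U$ is standard Gaussian white noise, independent of the component in $U$. Accordingly $x_t=(x_t^U,x_t^\perp)$ and $\Gamma=\Gamma_U\oplus I$.

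We use the Hanson–Wright inequality [7]. For a standard Gaussian vector $g$ and a symmetric matrix $J$,
$$\mathbb P(|g^\top Jg-\operatorname{tr}J|>u)\le2\exp\big\{-C^{-1}\min(u^2/\|J\|_F^2,\ u/\|J\|)\big\}.$$

**Lemma 5.** *Let $\widehat\Gamma=n^{-1}\sum_{t=1}^nx_tx_t^\top$. If $0<\delta\le1/2$ and $\delta^2n\gg p(m+p^2)$, then*
$$\mathbb P\big(\|\Gamma^{-1/2}\widehat\Gamma\Gamma^{-1/2}-I\|>\delta\big)\le\exp\{-\delta^2n/(Cp^2)\}.$$

**Proof.** We bound the two diagonal blocks and the off-diagonal block by $\delta/3$ each.

*The block in $U$.* Let $v\Gamma_Uv^\top=1$ and $f_t=vx_t^U$. Lemma 4 gives $\|v\|_2^2\le Cp$. The covariance matrix of $(f_t)_{t\le n}$ therefore has trace $n$ and norm at most
$$\mu^{-1}\max_{|z|=1}\|v(z)\|_2^2\le Cp^2 .$$
By Hanson–Wright, $|n^{-1}\sum f_t^2-1|\le\delta/6$ except with probability $2\exp\{-\delta^2n/(Cp^2)\}$. A union bound over a $1/4$-net of at most $9^{dp}$ such vectors $v$ handles this block.

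*The off-diagonal block.* Take $v$ in the same net and condition on a path with $\sum f_t^2\le2n$. The vector $n^{-1}\sum f_tx_t^\perp$ is centered Gaussian with covariance $\Sigma\otimes I_{m-d}$, where $\Sigma$ is $p\times p$ with diagonal entries at most $2/n$. This covariance has trace at most $2mp/n$ and norm at most $2p/n$. So the vector has length at most $\delta/6$, except with probability $\exp\{-\delta^2n/(Cp)\}$. Take a union bound over the net.

*The white block.* Set $\tilde y_t=y_t^\perp$ for $1-p\le t<n$ and $\tilde y_t=0$ otherwise, and let $\tilde x_t$ be the corresponding lag vectors. The matrix $\sum_{t\in\mathbb Z}\tilde x_t\tilde x_t^\top$ is block Toeplitz with symbol
$$\Phi(\omega)=\sum_{|s-t|<p}e^{i(s-t)\omega}\tilde y_s\tilde y_t^\top,\qquad \mathbb E\Phi(\omega)=(n+p-1)I .$$
Its deviation from its mean has norm at most $\sup_\omega\|\Phi(\omega)-\mathbb E\Phi(\omega)\|$.

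For a complex unit vector $v$, the quantity $v^*\Phi(\omega)v$ is a Gaussian quadratic form with $\|J\|\le2p$ and $\|J\|_F^2\le Cpn$. Apply Hanson–Wright on a net of $C^m$ vectors and at $8p$ equally spaced frequencies. These frequencies suffice by Bernstein's inequality for trigonometric polynomials. The supremum is then at most $\delta n/9$, except with probability $\exp\{-\delta^2n/(Cp)\}$.

By Cauchy–Schwarz, the terms with $t\notin[1,n]$ have total norm at most $p\|E\|^2$, where $E$ consists of the first $p$ and last $p$ nonzero vectors $\tilde y_t$. This is at most $\delta n/9$, except with probability $\exp\{-\delta n/(Cp)\}$. Finally, $p\le\delta n/9$. ∎

Let $\mathcal E_i$ be the event $\|\Gamma^{-1/2}\widehat\Gamma_i\Gamma^{-1/2}-I\|\le\delta$. Put $Z_i=T_i^{-1}\sum_{t\in I_i}\varepsilon_tx_t^\top$, so that $S_i=W\widehat\Gamma_i+Z_i$.

**Lemma 6.** *Condition on the past before block $I_i$. Let $D_1,\dots,D_N\in\mathbb R^{m\times mp}$ and $v_1,\dots,v_N\in\mathbb R^{mp}$ be determined by that past, with $\|D_j\|_\Gamma\le1$ and $v_j^\top\Gamma v_j\le1$. Then*
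$$\mathbb E\Big[1_{\mathcal E_i}\max_j\langle D_j,Z_i\rangle^2\Big]\le\frac{C\log 2N}{T_i},$$
$$\mathbb E\Big[1_{\mathcal E_i}\max_j\|Z_iv_j\|_2^2\Big]\le\frac{1+\delta}{\tau T_i}\Big\{m\log\frac1{1-\tau}+2\log2N\Big\}.$$

**Proof.** For $D$ determined by the past, successive conditioning gives
$$\mathbb E\exp\{\langle D,Z_i\rangle-\operatorname{tr}(D\widehat\Gamma_iD^\top)/(2T_i)\}=1 .$$
With $\varsigma^2=(1+\delta)/T_i$, it follows that $\mathbb E[1_{\mathcal E_i}e^{\langle D,Z_i\rangle}]\le e^{\varsigma^2\|D\|_\Gamma^2/2}$. This gives Gaussian tails on $\mathcal E_i$, and hence the first bound.

Next take $D=\sqrt\tau\,gv_j^\top/\varsigma$ and average over an independent $g\sim N(0,I_m)$. We obtain
$$\mathbb E\big[1_{\mathcal E_i}\exp\{\tau\|Z_iv_j\|_2^2/(2\varsigma^2)\}\big]\le(1-\tau)^{-m/2}.$$
Thus $X=1_{\mathcal E_i}\max_j\|Z_iv_j\|_2^2$ satisfies $\mathbb Ee^{\tau X/(2\varsigma^2)}\le2N(1-\tau)^{-m/2}$. Jensen's inequality gives the second bound. ∎

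## Appendix B. Proof of Theorem 1

**Proof of Proposition 1.** We first check that (5) belongs to $\mathfrak F$ whenever $\sum_i\|\beta_i\|_2^2\le a^2c^2$.

The $m\times p$ coefficient matrix of the vector in braces has rank at most $k(\mathbb S)$. Take its singular value decomposition, place the singular values at the positions in Definition 1, and complete the factors to orthonormal systems. The resulting core is supported on $\mathbb S$. Its squared norm is $\|\phi\|_2^2+\sum_i\|\beta_i\|_2^2\le c^2$.

Next, $\det(I-B)=1-\phi$, so the model is stable. In an orthonormal basis starting with $b$,
$$(I-B)^{-1}=\begin{pmatrix}(1-\phi)^{-1}&0\\ \sum_i\beta_i\chi_i/(1-\phi)&I\end{pmatrix}.$$
On the circle this has norm at most $1/0.9+aC_0\sqrt N<\sqrt2$. Hence $\mu_{\min}\ge1/2$.

Reveal the entire path of $f_t=b^\top y_t$, whose law does not depend on the $\beta_i$. The remaining $m-1$ coordinates form Gaussian linear regressions with $T+p$ observations and unit noise variance. The $i$-th regressor is $f_t$ filtered by $\chi_i$, and has variance $\nu_i$. So each coordinate of $\beta_i$ has Fisher information $(T+p)\nu_i$.

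Give these coordinates independent priors with density $a_0^{-1}\cos^2(\pi x/(2a_0))$ on $[-a_0,a_0]$, where $a_0^2=a^2c^2/(Nm)$. This prior has information $\pi^2/a_0^2$. The van Trees inequality [5] bounds the Bayes mean squared error of a scalar parameter below by the reciprocal of the sum of the expected Fisher information and the prior information. Apply it to each coordinate, with the others revealed. The coordinates multiply orthonormal tensors in (5), so the bounds add. ∎

**Proof of Theorem 1.** The upper bounds follow from Theorem 2 by letting $\tau\downarrow0$.

For the lower bounds, fix $a$ as in Proposition 1. Assumption 3 gives $T+p\sim T$ and $m/c^2=mp/\Lambda=o(T/\Lambda)$. The prior term is therefore negligible compared with both $T/\Lambda$ and $T/\Theta$.

Inserting (8) gives $R^*\ge(1-O(\tau))\Theta m/T$. Inserting (9) gives
$$R^*\ge(1-O(\tau))\frac{\Lambda m}T\tanh\frac M2\sum_{i=1}^{k-1}\frac{2M}{M^2+\pi^2i^2}.$$
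Let $\tau\downarrow0$ and optimize over $M$.

The choice $M=\pi$ shows that $\gamma_k\ge\tanh(\pi/2)/\pi>0.29$. The identity $\sum_{i\ge1}2M/(M^2+\pi^2i^2)=\coth M-1/M$ shows that $\gamma_k\to1$. ∎

## Appendix C. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Write $\eta=\eta(h)$. As in (7), $1+|h|^2=e^\eta|Q|^2$ on the circle, where $Q$ is real, has degree at most $p$, has no zero in the closed disc, and satisfies $Q(0)=1$. The scalar autoregression with polynomial $Q$ and unit innovation variance has variance $\int|Q|^{-2}\le e^\eta$.

Let $\alpha_1,\dots,\alpha_p$ be its partial autocorrelations. The Durbin–Levinson recursion [3, Proposition 5.2.1] states that this variance equals $\prod_l(1-\alpha_l^2)^{-1}$, and that
$$Q_0=1,\qquad Q_l(z)=Q_{l-1}(z)-\alpha_lz^lQ_{l-1}(1/z),\qquad Q_p=Q .$$
The first statement gives $\sum_l\alpha_l^2\le\eta$. The second gives $|Q|\le\prod_l(1+|\alpha_l|)\le e^{\sqrt{p\eta}}$ on the circle. Since $x\le(1+x)\log(1+x)$ for $x\ge0$,
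$$\|h\|_2^2\le\eta\max_{|z|=1}(1+|h|^2)\le\eta\,e^{\eta+2\sqrt{p\eta}} .\qquad∎$$

**Proof of Lemma 2.** The row function $\psi=w(I-B)^{-1}$ is analytic on the closed disc. It satisfies $\psi(0)=0$ and, by (2), $\|\psi\|_2=\|w\|_\Gamma$. Moreover,
$$\psi=w+\psi B=(\xi^\top+\psi)B-e .$$
Put $f=(\xi^\top+\psi)g_j$. Multiplying by $b_j$ and using (3) gives $fh_j=(\psi+e)b_j$. Therefore
$$f(0)=\xi^\top g_j,\qquad \int|f|^2\le f(0)^2+\|w\|_\Gamma^2,\qquad \int|fh_j|^2\le(\|w\|_\Gamma+\|e\|_2)^2 .$$
We may assume $f(0)\ne0$. By Jensen's inequality and the subharmonicity of $\log|f|$,
$$\int|f|^2(1+\lambda^2|h_j|^2)\ge\exp\Big\{\int\log|f|^2+\eta(\lambda h_j)\Big\}\ge f(0)^2\{1+\eta(\lambda h_j)\}.$$
The last two displays prove the lemma. ∎

## Appendix D. Proof of Lemma 3

By Assumption 3, we can choose $\delta\ge\log^{-2}\Lambda$ such that $\delta\log\Lambda\to0$ and $\delta^2T\gg p(m+p^2)$. Let $\mathcal E=\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3$. The number $x=\delta^2T/p^2$ satisfies $x\gg p$ and $T\le x^4$. Lemma 5 and stationarity therefore give $\mathbb P(\mathcal E^c)=o(1/T)$.

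On $\mathcal E_1$, Lemma 4 gives $\widehat\Gamma_1^{-1}\preceq4I+4H$. Hence
$$8\operatorname{rank}\Pi\le\operatorname{tr}(\widehat\Gamma_1^{-1}\Pi)\le4\operatorname{rank}\Pi+4\Lambda .$$
It follows that $\operatorname{rank}\Pi\le\Lambda$, $\operatorname{tr}(\widehat\Gamma_1^{-1}\Pi)\le8\Lambda$ and $\operatorname{rank}P\le r_1+\Lambda$.

**The first step.** Let $\Delta=W^0-W$ and $\rho=\|\Delta\|_\Gamma$. On $\mathcal E_1$, optimality gives $(1-\delta)\rho^2\le2\langle Z_1,\Delta\rangle$. Split $\Delta=(\Delta^U,\Delta^\perp)$ and $Z_1=(Z^U,Z^\perp)$ along the predictor mode. Then $\rho^2=\|\Delta^U\Gamma_U^{1/2}\|_F^2+\|\Delta^\perp\|_F^2$.

The matrix $\Delta^U$ has rank at most $2r_1$. The tensor $\Delta^\perp$ is a sum of at most $8r_1r_2r_3$ mutually orthogonal rank-one tensors. Thus
$$\rho\le C\|Z^U\Gamma_U^{-1/2}\|+C\sup_{\|u\|_2=\|v\|_2=\|w\|_2=1}\langle Z^\perp,u\circ v\circ w\rangle .$$
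Each of these two norms is at most a constant times a maximum over a net of size $e^{C(m+p)}$. Lemma 6 gives
$$\mathbb E_*\rho^2\le Cm/T .\tag{10}$$
Since $(I-P)W^0=0$, we have $\|R\|_\Gamma\le\rho$. On $\mathcal E_1$, the definition of $\Pi$ then gives
$$\|R(I-\Pi)\|_F^2\le8\|R\widehat\Gamma_1^{1/2}\|_F^2\le16\rho^2 .$$
This proves part 2.

**The second step.** The identity $(I-P)S_2\Pi=0$ implies
$$R\Pi\widehat\Gamma_1^{1/2}=R(\widehat\Gamma_1-\widehat\Gamma_2)\widehat\Gamma_1^{-1/2}\Pi-(I-P)Z_2\widehat\Gamma_1^{-1/2}\Pi .$$
Hence, on $\mathcal E$,
$$\|R\Pi\Gamma^{1/2}\|\le(1-\delta)^{-1/2}\big\{3\delta\rho+\|Z_2\widehat\Gamma_1^{-1/2}\Pi\|\big\}.$$
Take a $\tau$-net of at most $(3/\tau)^\Lambda$ unit vectors $v$ in the range of $\Pi$. The last norm is at most $(1-\tau)^{-1}\max_v\|Z_2\widehat\Gamma_1^{-1/2}v\|_2$. Apply the second bound of Lemma 6 to the vectors $\sqrt{1-\delta}\,\widehat\Gamma_1^{-1/2}v$. Since $\Lambda=o(m)$ and $\delta\to0$,
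$$\mathbb E_*\|Z_2\widehat\Gamma_1^{-1/2}\Pi\|^2\le(1+O(\tau))\,m/T .$$
Together with (10), this proves part 1.

**The third step.** The mode-2 unfolding of $PW$ has rank at most $r_2$. Therefore
$$\|\widetilde W-PW\|_F\le2\sqrt{2r_2}\,\|(Y-PW)_{(2)}\| .$$
Write $Y-PW=E_1+E_2+E_3$, where
$$E_1=-P\Delta(\widehat\Gamma_3-\widehat\Gamma_1)\widehat\Gamma_1^{-1},\qquad E_2=PZ_3\widehat\Gamma_1^{-1}\Pi,\qquad E_3=PZ_3\widehat\Gamma_1^{-1}(I-\Pi).$$
On $\mathcal E$, Lemma 4 gives $\|E_1\|_F^2\le C\delta^2\|\Gamma^{-1}\|\rho^2\le C\delta^2\Lambda\rho^2$.

The matrices $P$, $\Pi$ and $\widehat\Gamma_1$ are determined before block $I_3$. Apply Lemma 6 to each entry of $E_2$ in orthonormal bases of the ranges of $P$ and $\Pi$. The rank and trace bounds above give $\mathbb E_*\|E_2\|_F^2\le C\Lambda^2/T$.

For any $D$, we have $\langle D,E_3\rangle=\langle D',Z_3\rangle$ with $D'=PD(I-\Pi)\widehat\Gamma_1^{-1}$. On $\mathcal E_1$, $\|D'\|_\Gamma\le4\|D\|_F$. The rows of $(E_3)_{(2)}$ lie in the space $\operatorname{range}(P)\otimes\mathbb R^p$, which has dimension at most $(r_1+\Lambda)p$. A net argument and Lemma 6 give $\mathbb E_*\|(E_3)_{(2)}\|^2\le C(m+\Lambda p)/T$.

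Combining the three bounds with (10) and $\Lambda=O(p)$,
$$\mathbb E_*\|\widetilde W-PW\|_F^2\le\frac{Cm}{T}\Big(1+\delta^2\Lambda+\frac{\Lambda p}{m}\Big)=o\Big(\frac{\Theta m}{T}\Big).$$
The last step uses $\Theta\to\infty$, $\delta\log\Lambda\to0$ and $m\gg p\log^2\Lambda$. This proves part 3. ∎

## References

[1] S. Basu and G. Michailidis. Regularized estimation in sparse high-dimensional time series models. *Ann. Statist.*, 43(4):1535–1567, 2015.

[2] H. W. Bode. *Network Analysis and Feedback Amplifier Design*. Van Nostrand, New York, 1945.

[3] P. J. Brockwell and R. A. Davis. *Time Series: Theory and Methods*. Springer, New York, 2nd edition, 1991.

[4] C. L. Dolph. A current distribution for broadside arrays which optimizes the relationship between beam width and side-lobe level. *Proc. IRE*, 34(6):335–348, 1946.

[5] R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1(1–2):59–79, 1995.

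[6] S. Negahban and M. J. Wainwright. Estimation of (near) low-rank matrices with noise and high-dimensional scaling. *Ann. Statist.*, 39(2):1069–1097, 2011.

[7] M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.*, 18(82):1–9, 2013.

[8] B. Simon. *Orthogonal Polynomials on the Unit Circle, Part 1*. American Mathematical Society, Providence, 2005.

[9] T. Tao and C. Thiele. Nonlinear Fourier analysis. *arXiv:1201.5129*, 2012.

[10] D. Wang and R. S. Tsay. Rate-optimal robust estimation of high-dimensional vector autoregressive models. *Ann. Statist.*, 51(2):846–877, 2023.

[11] D. Wang, Y. Zheng, H. Lian, and G. Li. High-dimensional vector autoregressive time series modeling via tensor decomposition. *J. Amer. Statist. Assoc.*, 117(539):1338–1356, 2022.

[12] S. Xia, M. K. Ng, and X. Zhang. Sparse Tucker decomposition and graph regularization for high-dimensional time series forecasting. *arXiv:2601.00377*, 2026.

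[13] H. Yuan, K. Lu, L. Li, and G. Li. High-dimensional autoregressive time series modeling for realized volatility matrices. *arXiv:2612.43554*, 2026.

[14] Y. Zheng and G. Cheng. Finite time analysis of vector autoregressive models under linear restrictions. *arXiv:1811.10197*, 2018.
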